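# Minimax-Regret Sample Selection in Sequential Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial with a fixed number of participants is to guide separate treatment decisions in $G$ subpopulations. Hu, Zhu, Brunskill and Wager (2024) found the minimax-regret allocation among designs that fix enrollment in advance. We study the same problem over all sequential designs with the same hard budget. For groups with equal stakes we solve it for every $G$: an explicit design with no tuning parameters is minimax up to a relative error of order $G/N$. For arbitrary stakes and large $N$, the same design lowers the worst-case regret of every group, and we find the limiting many-group constant and the exact order at which it is approached. Sequential enrollment saves about 21% of the sample with two equal groups and about 40% with many groups.

## 1 Introduction

Most trials recruit over time, and early outcomes are often known before recruitment ends. By then the right decision may be fairly clear in one subgroup and still open in another. Should the remaining places go to the second subgroup? If the researcher cares about worst-case welfare, what is the best way to move them, and how much is gained?

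We address these questions in the model of Hu, Zhu, Brunskill and Wager (2024). There are $G$ groups with population weights $\alpha_g$ and unknown treatment effects $\tau_g$. The researcher enrolls at most $N$ people and then chooses a treatment for each group. Hu et al. show that, among balanced designs with group sizes fixed in advance, worst-case regret is minimized by sampling in proportion to $\alpha_g^{2/3}$, adjusted for noise. We keep their outcome model, loss and budget, but let each enrollment depend on all earlier outcomes.

Our main finding concerns a simple design. It keeps a running treatment-minus-control score for each group, and always recruits from the group whose score has so far stayed closest to zero. Call the product of a group's weight and noise level its *stake*. When stakes are equal, as with equally sized strata and a common noise level, this design is minimax among all sequential designs, up to rounding (Theorem 2.1). This holds for every number of groups.

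Section 3 treats arbitrary stakes. There the design improves on the two-thirds rule in every group, and it is asymptotically minimax when no group dominates. We do not identify the exact optimum for a fixed number of groups with unequal stakes. Section 4 works out the two-group case.

### 1.1 Related work

Minimax regret was developed for treatment choice by Manski (2004), Stoye (2012) and Tetenov (2012), and for sample size by Manski and Tetenov (2016). After Hu et al. (2024), Shahverdikondori, Etesami and Kiyavash (2026) showed, for bounded outcomes, that no adaptive choice of subpopulations improves the *order* of regret attained by the two-thirds rule. Their bounds hold up to constant factors, so they leave open whether adaptivity helps.

The closest sharp result is due to Adusumilli (2025), who builds on Wald (1947). For a single group he shows that Neyman allocation is minimax. He also shows that, when sampling is costly, stopping at a flat boundary is minimax and saves about 40% of the *expected* sample size. Our constant $C_*$ is the constant of that problem, and the submodel in our lower bounds is his. Passing from expected budgets to a shared hard budget by the law of large numbers is also a known idea; see Li and Liu (2026). That argument does not solve the problem for finite $G$, where an adversary can use one group to drain samples from another.

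Our problem is also a thresholding bandit (Locatelli, Gutzeit and Carpentier, 2016; Tao et al., 2019) with a weighted sum-of-gaps loss. Ouhamma et al. (2021) analyze lowest-index rules through the times at which the indices reach a common level, as we do. They obtain exponential bounds for fixed instances, and report simulations in which adaptive rules beat fixed allocations. Jacka, Warren and Windridge (2011) solve a different allocation problem for diffusions exactly. Our lower bound borrows the instruction stacks of Diaconis and Fulton (1991) and the least-action argument for sandpiles (Fey, Levine and Peres, 2010). We know of no earlier exact minimax solution for several Gaussian groups sharing a hard budget.

## 2 Minimax-Regret Sequential Selection

Outcomes in group $g$ are independent draws from $N(b_g-\tau_g/2,\,s_{0,g}^2)$ under control and $N(b_g+\tau_g/2,\,s_{1,g}^2)$ under treatment. The weights $\alpha_g>0$ and standard deviations $s_{w,g}>0$ are known, while $b,\tau\in\mathbb R^G$ are not. A decision $\delta\in\{0,1\}^G$ has regret
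$$R=\sum_g R_g,\qquad R_g=\alpha_g\tau_g\,(1\{\tau_g>0\}-\delta_g).$$
Throughout, $G\ge2$ and $N>2G$. We write $\phi$ and $\Phi^c$ for the standard normal density and upper tail.

**Definition 1.** A *sequential design* $A$ enrolls at most $N$ participants, one at a time. It chooses each participant's group and arm, and finally $\delta$, using past outcomes and independent randomization. Its worst-case regret is $H(A)=\sup_{b,\tau}\mathbb E[R]$. The minimax regret is $V_N=\inf_A H(A)$.

Let $s_g=s_{0,g}+s_{1,g}$. The stake of group $g$ is $\alpha_gs_g$. Put
$$S=\Big(\sum_g(\alpha_gs_g)^{2/3}\Big)^{3/2},\qquad p_g=\Big(\frac{\alpha_gs_g}{S}\Big)^{2/3},\qquad q=\sum_gp_g^2 .$$
The shares $p_g$ sum to one. Hu et al. (2024, Lemma 2.2) show that a fixed balanced design with group sizes $n_g$ has minimax regret
$$C_0\sum_g\alpha_g\sqrt{2(s_{0,g}^2+s_{1,g}^2)/n_g},\qquad C_0=\max_{x>0}x\Phi^c(x)\approx0.1700 .$$
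This is at least $C_0S/\sqrt N$, with equality when $s_{0,g}=s_{1,g}$ and $n_g=Np_g$ for all $g$.

To define our design, let $T=N-2G$. Let $P_{w,g}(n)$ be the sum of the first $n$ outcomes in arm $w$ of group $g$. Interpolate between integers with independent simulated Brownian bridges of scale $s_{w,g}$, which requires no unknown parameter. Define the *score* and its *record* by
$$X_g(t)=\frac1{\sqrt{Tp_g}}\left\{\frac{P_{1,g}(\omega_{1,g}t)}{s_{1,g}}-\frac{P_{0,g}(\omega_{0,g}t)}{s_{0,g}}\right\},\qquad M_g(t)=\max_{v\le t}|X_g(v)|,$$
where $\omega_{w,g}=Tp_gs_{w,g}/s_g$. The baselines $b_g$ cancel. The scores are independent unit-variance Brownian motions with drifts $\tau_g\sqrt{Tp_g}/s_g$. With $n_{w,g}$ participants in arm $w$, the score is known up to time $t_g=\min_w n_{w,g}/\omega_{w,g}$.

**Definition 2.** The *lowest-record design* $A^{\rm LR}$ takes each new participant from the group that minimizes $M_g(t_g)$, and assigns the arm that minimizes $n_{w,g}/\omega_{w,g}$. Ties go to the lowest index. After $N$ participants it sets $\delta_g=1\{X_g(t_g)>0\}$.

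Within a group this is Neyman allocation, and the decision is the sign of an interpolated difference in means.

**Theorem 2.1.** *Suppose the stakes are equal. Let $\sigma^{(0)}(\ell),\dots,\sigma^{(G)}(\ell)$ be independent exit times from $[-\ell,\ell]$ of a Brownian motion with unit drift, and set*
$$c_G=\max_{x>0}\ \frac x2\int_0^\infty\operatorname{sech}^2(\ell)\ \mathbb P\Big[\sum_{h=0}^G\sigma^{(h)}(\ell)>Gx^2\Big]\,d\ell .$$
*Then $c_G<C_0$, and*
$$\frac{c_GS}{\sqrt N}\le V_N\le H(A^{\rm LR})\le\frac{c_GS}{\sqrt{N-2G}} .$$
*In particular, $\{H(A^{\rm LR})-V_N\}/V_N=O(G/N)$ as $G/N\to0$.*

The proof rests on three lemmas, which are proved in Appendix C.

*Proof of Theorem 2.1.* For $\mu\in[0,\infty)^G$, take independent Brownian motions $X_h$ with drifts $\mu_h$, and let $\sigma_h(\ell)=\inf\{t:|X_h(t)|>\ell\}$. Let $\sigma_g'$ be an independent copy of $\sigma_g$. Define $k_x(\ell)=\frac{x^2}2\operatorname{sech}^2(x\ell)$ and
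$$r_g(\mu)=\int_0^\infty k_{\mu_g}(\ell)\ \mathbb P\Big[\sum_{h=1}^Gp_h\sigma_h(\ell)+p_g\sigma_g'(\ell)>1\Big]\,d\ell,\qquad r(\mu)=\sum_gp_gr_g(\mu).\tag{1}$$
The first lemma bounds the regret of the design at every parameter value.

**Lemma 2.2.** *For any stakes, $A^{\rm LR}$ satisfies $\mathbb E[R_g]\le Sp_g\,r_g(\mu)/\sqrt T$, where $\mu_h=|\tau_h|\sqrt{Tp_h}/s_h$.*

The second shows that no design does better against effects of equal size and random sign.

**Lemma 2.3.** *With equal stakes, $V_N\ge S\,r(x,\dots,x)/\sqrt N$ for every $x>0$.*

The adversary could still try to profit from unequal effects, since a group with a small effect absorbs more of the budget. The third lemma rules this out, and is the main technical step.

**Lemma 2.4.** *With equal stakes, $r$ attains its maximum on $[0,\infty)^G$, and every maximizer has equal coordinates.*

By Brownian scaling, $\max_xr(x,\dots,x)=c_G$. Lemma 2.3 gives the lower bound, and Lemmas 2.2 and 2.4 give the upper bound. The inequality $c_G<C_0$ follows from (7) in Appendix B. ∎

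Intuitively, further data can change a decision only if the score returns to zero. The design spends its budget where such a return is most likely, and it can do so without knowing the size of the effects.

## 3 Sequential Selection with Unequal Stakes

We now allow arbitrary weights and noise levels. The proofs are in Appendix B.

### 3.1 An Improvement for Every Group

Under the fixed two-thirds rule with Neyman allocation, group $g$ has worst-case regret $C_0Sp_g/\sqrt N$, ignoring rounding. Moving samples between groups might seem bound to hurt one of them in the worst case. Apart from the rounding loss of $2G$ participants, it helps all of them.

**Theorem 3.1.** *For any stakes and every $g$, the lowest-record design satisfies*
$$\sup_{b,\tau}\mathbb E[R_g]\le\sqrt{p_g+\tfrac{\pi^2}{12}(1-p_g)}\ \frac{C_0Sp_g}{\sqrt{N-2G}} .$$
*If $N\ge12G/(1-q)$, then $H(A^{\rm LR})<C_0S/\sqrt N$, so the design strictly beats every fixed design of Hu et al.*

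### 3.2 Many Groups

The next result limits what any sequential design can gain. Let
$$C_*=\max_{y>0}\frac{\sqrt{y\tanh y}}{1+e^{2y}}\approx0.1314 .$$

**Theorem 3.2.** *There are universal constants $K_1,K_2>0$ such that, for any stakes,*
$$\frac{(C_*+K_1q)\,S}{\sqrt N}\le V_N\le H(A^{\rm LR})\le\frac{(C_*+K_2q)\,S}{\sqrt{N-2G}} .$$

One can read $1/q$ as the effective number of groups. The constant exceeds the expected-budget constant $C_*$ by an amount of order exactly $q$. The lowest-record design is minimax up to a relative error $O(q+G/N)$ as $G/N\to0$. Together with Theorem 2.1, this gives $c_G=C_*+\Theta(1/G)$.

## 4 Case Study: Two Groups

For two equal stakes, $c_2$ has a rapidly converging series. Let $\Sigma(\ell)$ be a sum of three independent exit times with drift $x$. Then $r(x,x)=x/2-U(2)$, where $U(t)=\int k_x(\ell)\,\mathbb P[\Sigma(\ell)\le t]\,d\ell$. Put $\rho=\sqrt{x^2+2\lambda}$. By (2) below, the Laplace transform of $U$ is
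$$\frac{x^2}{2\lambda}\int_0^\infty\frac{\cosh x\ell}{\cosh^3\rho\ell}\,d\ell=\frac{\pi x^2}{4\rho^3}\sec\frac{\pi x}{2\rho}=\sum_{i\ge0}\beta_i\frac{x^{2i+2}}{\rho^{2i+3}},\qquad\beta_i=\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^{2i+1}} .$$
Inverting term by term gives
$$c_2=\max_{v>0}\frac v{\sqrt2}\Big\{\frac12-\phi(v)\sum_{i\ge0}\frac{\beta_i\,v^{2i+1}}{(2i+1)!!}\Big\}\approx0.1513 .$$
The best fixed design is therefore matched with a fraction $(c_2/C_0)^2\approx0.79$ of its sample.

The COVID-19 example of Hu et al. (their Case 1) has unequal stakes, with $p\approx(0.655,0.345)$ and $N=9320$. Their optimal fixed design has worst-case regret $4.60\times10^{-4}$. Theorems 3.1 and 3.2 place both $V_N$ and $H(A^{\rm LR})$ between $3.5\times10^{-4}$ and $4.42\times10^{-4}$. Theorem 3.1 is not tight: for two equal stakes it gives a regret ratio of $0.955$, whereas the true ratio is $0.890$.

## 5 Discussion

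The table summarizes the minimax constants, that is, the coefficients of $S/\sqrt N$.

| Designs | Stakes | Constant | Relative sample size |
|---|---|---|---|
| Fixed (Hu et al., with $s_{0,g}=s_{1,g}$) | any | $C_0\approx0.1700$ | $1$ |
| Sequential | two, equal | $c_2\approx0.1513$ | $0.79$ |
| Sequential | $G$, equal | $c_G$ | $(c_G/C_0)^2$ |
| Sequential | any | $C_*+\Theta(q)$ | $0.60$ as $q\to0$ |

The two-thirds shares keep a role in the sequential problem. They no longer fix the sample sizes, but they set the scale on which evidence from different groups is compared.

The exact optimum for a few groups with unequal stakes remains open. The proof of Lemma 2.3 needs the groups to be interchangeable, and we do not claim that the lowest-record design is exactly optimal otherwise. We have also assumed that each outcome is seen before the next enrollment. Delayed outcomes, as in vaccine trials, would need a separate analysis.

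## References

- Adusumilli, K. (2025). How to sample and when to stop sampling: the generalized Wald problem and minimax policies. *Review of Economic Studies*, doi:10.1093/restud/rdaf021.
- Borodin, A. and Salminen, P. (2002). *Handbook of Brownian Motion*, 2nd ed. Birkhäuser.
- Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*.
- Fey, A., Levine, L. and Peres, Y. (2010). Growth rates and explosions in sandpiles. *Journal of Statistical Physics*.
- Hu, Y., Zhu, H., Brunskill, E. and Wager, S. (2024). Minimax-regret sample selection in randomized experiments. arXiv:2403.01386.
- Jacka, S., Warren, J. and Windridge, P. (2011). Minimizing the time to a decision. *Annals of Applied Probability*.
- Li, Z. and Liu, T. (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.
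- Locatelli, A., Gutzeit, M. and Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. *ICML*.
- Manski, C. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*.
- Manski, C. and Tetenov, A. (2016). Sufficient trial size to inform clinical practice. *PNAS*.
- Ouhamma, R., Degenne, R., Gaillard, P. and Perchet, V. (2021). Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*.
- Shahverdikondori, M., Etesami, J. and Kiyavash, N. (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
- Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics*.
- Tao, C., Blanco, S., Peng, J. and Zhou, Y. (2019). Thresholding bandit with optimal aggregate regret. *NeurIPS*.
- Tetenov, A. (2012). Statistical treatment choice based on asymmetric minimax regret criteria. *Journal of Econometrics*.
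- Wald, A. (1947). *Sequential Analysis*. Wiley.

# Supplemental Materials

## A Preliminaries

### A.1 Exit times

Consider a Brownian motion started at zero with drift $x\ge0$. Let $\sigma(\ell)$ be its exit time from $[-\ell,\ell]$, and let $L$ be its local time at zero, normalized as an occupation density. We use the following classical facts (Borodin and Salminen, 2002). With $\rho=\sqrt{x^2+2\lambda}$,
$$\mathbb E e^{-\lambda\sigma(\ell)}=\frac{\cosh x\ell}{\cosh\rho\ell},\qquad\mathbb E\int_0^{\sigma(\ell)}e^{-\lambda t}\,dL(t)=\frac{\tanh\rho\ell}{\rho}.\tag{2}$$
The density of $\sigma(\ell)$ is $\cosh(x\ell)e^{-x^2t/2}$ times its driftless density. The exit side is independent of $\sigma(\ell)$, and is positive with probability $1/(1+e^{-2x\ell})$.

The product formula for $\cosh$ gives
$$\sigma(\ell)\overset d=\sum_{i\ge1}\frac{E_i}{\lambda_i(x)},\qquad\lambda_i(x)=\frac{a_i}{\ell^2}+\frac{x^2}2,\qquad a_i=\frac{(2i-1)^2\pi^2}8,\tag{3}$$
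where the $E_i$ are independent standard exponentials and $\sum_i1/a_i=1$. In particular, exit times decrease stochastically in $x$.

Let $f(y)=y/(1+e^{2y})$, so that $\int_\ell^\infty k_x=f(x\ell)/\ell$ and
$$f'(y)=\tfrac12(1-\tanh y)(1-y-y\tanh y),\qquad f''(y)=\operatorname{sech}^2(y)\,(y\tanh y-1).$$
The function $f$ increases up to $y_0\approx0.639$ and then decreases, and $f<0.14$.

Fix $g$ and set $(p_0,\mu_0)=(p_g,\mu_g)$. Let $\Lambda$ be the unique $\ell$ at which $\sum_{h=0}^Gp_h\sum_iE_{hi}/\lambda_i(\mu_h)$ equals one. The probability in (1) is $\mathbb P[\Lambda<\ell]$, so
$$r_g(\mu)=\mathbb E\big[f(\mu_g\Lambda)/\Lambda\big].\tag{4}$$

### A.2 Errors and local time

Let $X_g$ have drift $x>0$ and local time $L_g$ at zero. Suppose that, given the other scores, $t_g$ is a finite stopping time of $X_g$ that is unchanged by $X_g\mapsto-X_g$. Decide by the sign of $X_g(t_g)$, tossing a fair coin at zero. Then
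$$x\,\mathbb P[\text{error in }g]=\tfrac{x^2}2\,\mathbb E[L_g(\infty)-L_g(t_g)].\tag{5}$$
Indeed, the expected future local time from position $z$ is $e^{-2xz^+}/x$. A change of measure and symmetry give
$$\mathbb E_x[e^{-2xX_g(t_g)};X_g(t_g)>0]=\mathbb P_{-x}[X_g(t_g)>0]=\mathbb P_x[X_g(t_g)<0],$$
and (5) follows.

Let $\nu$ be the expected occupation measure of $(t,M_g(t))$ under $dL_g(t)$. Differentiating the second formula of (2) in $\ell$ gives
$$\int_t e^{-\lambda t}\,\nu(dt,d\ell)=\operatorname{sech}^2(\rho\ell)\,d\ell=\operatorname{sech}^2(x\ell)\,\big(\mathbb Ee^{-\lambda\sigma_g(\ell)}\big)^2\,d\ell .$$
Hence $\nu(dt,d\ell)=\operatorname{sech}^2(x\ell)\,\mathbb P[\sigma_g(\ell)+\sigma_g'(\ell)\in dt]\,d\ell$. By independence of the scores, for every $v>0$,
$$\frac{x^2}2\,\mathbb E\int1\Big\{p_gt+\sum_{h\ne g}p_h\sigma_h(M_g(t))>v\Big\}dL_g(t)=\int k_x(\ell)\,\mathbb P\Big[\sum_{h=1}^Gp_h\sigma_h(\ell)+p_g\sigma_g'(\ell)>v\Big]d\ell.\tag{6}$$

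### A.3 A submodel for lower bounds

Following Adusumilli (2025), give group $g$ treated mean $s_{1,g}\vartheta_g$ and control mean $-s_{0,g}\vartheta_g$. After multiplication by $\pm1/s_{w,g}$, an outcome from either arm is $N(\vartheta_g,1)$.

We may therefore realize the outcomes of group $g$ as rescaled increments, over intervals of length $1/(Np_g)$, of a Brownian motion $X_g$ with drift $\mu_g=\vartheta_g\sqrt{Np_g}$. A design sees at most $X_g$ on $[0,t_g]$. Unused participants can be enrolled and ignored, so we may assume $\sum_gp_gt_g=1$.

Give the $\mu_g$ independent fair signs and a common size $x$. The Bayes regret is then $S/\sqrt N$ times
$$\mathcal B=x\sum_gp_g\,\mathbb P[\text{error in }g].$$
A lower bound on $\mathcal B$ that holds for all designs is thus a lower bound on $\sqrt N\,V_N/S$.

## B Proof of Theorems

### B.1 Proof of Theorem 3.1

Fix $g$ and let $x=\mu_g>0$. Conditionally on $X_g(t)=0$, the path on $[0,t]$ is a Brownian bridge, whatever the drift. Thus we also have
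$$\nu(dt,d\ell)=t^{-1/2}\phi(x\sqrt t)\,\mathbb P[\sqrt t\,\mathcal K\in d\ell]\,dt,$$
where $\mathcal K$ is the maximum modulus of a standard bridge. Kolmogorov's distribution has $\mathbb E\mathcal K^2=\pi^2/12$.

By (3), $\sigma_h(\ell)$ is stochastically at most $\ell^2\xi_h$, where $\xi_h=\sum_iE_{hi}/a_i$ has mean one. Put $\Xi=p_g+\mathcal K^2\sum_{h\ne g}p_h\xi_h$. Then (6) and Jensen's inequality give
$$r_g(\mu)\le\mathbb E\int_{1/\Xi}^\infty\frac{x^2\phi(x\sqrt t)}{2\sqrt t}\,dt=\mathbb E\big[x\Phi^c(x/\sqrt\Xi)\big]\le C_0\,\mathbb E\sqrt\Xi\le C_0\sqrt{p_g+\tfrac{\pi^2}{12}(1-p_g)} .\tag{7}$$
Lemma 2.2 gives the first claim. Averaging over $g$ gives $r\le C_0\{1-(1-\pi^2/12)(1-q)\}^{1/2}$. The second claim follows because $2G/N\le(1-q)/6$ and $1/6<1-\pi^2/12$. ∎

### B.2 Proof of Theorem 3.2

All implied constants in this proof are universal.

**Upper bound.** By Lemma 2.2 it suffices to show $r(\mu)\le C_*+O(q)$. Let
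$$j(y)=\frac{\tanh y}y=\sum_i\frac1{a_i+y^2/2},$$
so that $C_*=\max f\sqrt j$. We first show that, for all $y_g\ge0$,
$$\Big(\sum_gp_gf(y_g)\Big)\Big(\sum_gp_gj(y_g)\Big)^{1/2}\le C_* .\tag{8}$$
Truncating the $y_g$ at $y_0$ can only increase both factors. On $(0,y_0)$, $f'$ is positive and decreasing. Also $-j'=\sum_iy/(a_i+y^2/2)^2$ is increasing there, since $a_1>3y_0^2/2$. So $f$ is a concave function of $j$ on this range, and Jensen's inequality gives (8).

Fix $g$ and let $Z=\Lambda^{-2}$. By (4), $r_g=\mathbb EF_g(Z)$, where $F_g(z)=\sqrt z\,f(\mu_g/\sqrt z)$. Define
$$B(z)=\sum_{h=0}^Gp_h\sum_i\frac{E_{hi}\,z}{a_iz+\mu_h^2/2},\qquad J(z)=\sum_{h=1}^Gp_h\,j(\mu_h/\sqrt z).$$
Then $Z$ is the unique positive fixed point of $B$. Let $\bar z\le1$ be that of $J$.

Suppose first that $\bar z\ge1/2$, and let $\mathcal I=[2\bar z/3,2]$. Since $J$ is nondecreasing and $J(z)/\sqrt z$ is nonincreasing,
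$$0\le J'(z)\le J(z)/(2z)\le3/4\quad\text{on }\mathcal I.$$
Put $\Delta=B-J$ and $D=\sup_{\mathcal I}(|\Delta|+|\Delta'|)+|B(\infty)-1|$.

On $\mathcal I$, the coefficient $z/(a_iz+\mu_h^2/2)$ and its first two derivatives are $O(1/a_i)$. By independence and $p_g^2\le q$, the second moments of $\Delta,\Delta',\Delta''$ are $O(q)$ at each point, as is that of $B(\infty)-1$. Bounding each supremum by an endpoint value plus the integral of the derivative gives $\mathbb ED^2=O(q)$. Also $0\le\mathbb E\Delta(\bar z)\le p_g$.

If $D<1/24$, then $z-B(z)$ changes sign on $\mathcal I$. Hence $Z\in\mathcal I$, $|Z-\bar z|\le4D$, and
$$Z-\bar z=\frac{\Delta(\bar z)}{1-J'(\bar z)}+O(D^2).$$
The first two derivatives of $F_g$ are bounded on $\mathcal I$, uniformly in $\mu_g$. Therefore
$$F_g(Z)\le F_g(\bar z)+\frac{F_g'(\bar z)}{1-J'(\bar z)}\,\Delta(\bar z)+O(D^2).\tag{9}$$
If $D\ge1/24$, then (9) still holds, because $F_g(Z)\le\sqrt Z\le\sqrt{1+D}$. Taking expectations and averaging over $g$ gives $r\le\sum_gp_gF_g(\bar z)+O(q)$. Since $\bar z=J(\bar z)$, the sum is at most $C_*$ by (8).

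If $\bar z<1/2$, use $r_g\le0.14\,\mathbb E\sqrt Z$. Shrink all drifts by a common factor until $\bar z=1/2$, which only increases $Z$. The argument for (9), applied to $0.14\sqrt z$, gives $r\le0.14/\sqrt2+O(q)\le C_*+O(q)$.

**Lower bound.** Let $I(y)=y\tanh y$, and define $\eta$ by $\eta(I(y))=(1-\tanh y)/2$ for $y\ge0$. As a function of $\tanh y$, $I$ is increasing with positive second derivative. Hence $\eta''>0$ on $(0,\infty)$.

Let $y_*\le y_0$ attain $C_*$, and use A.3 with $x=\sqrt{I(y_*)}<1$. Then $x\,\eta(x^2)=C_*$. Put $I_g=I(xX_g(t_g))$. Given the revealed paths, any decision for group $g$ errs with probability at least $\eta(I_g)$.

Under the prior, the $X_g$ are independent diffusions with drift $x\tanh(xX_g)$. By Itô's formula,
$$\mathcal M_g(t)=I(xX_g(t))-x^2t$$
is a martingale. Since $\sum_gp_gt_g=1$, the variable
$$\Omega=\sum_gp_g(I_g-x^2)=\sum_gp_g\mathcal M_g(t_g)$$
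has mean zero. Let $\Gamma(w)=\eta(x^2+w)-\eta(x^2)-\eta'(x^2)w$ for $w\ge-x^2$. Then
$$\mathcal B\ge C_*+x\mathcal E,\qquad\mathcal E:=\sum_gp_g\,\mathbb E\Gamma(I_g-x^2)\ge\mathbb E\Gamma(\Omega).$$
For some $K>0$ we have $\Gamma(w)\ge K\min(w^2,|w|)$. It follows that $\Gamma(w)\ge K(aw-a^2/4)$ whenever $|a|\le1$.

Let $\kappa_g=1\wedge\sigma_g(1)$ and $\zeta=\sum_gp_g\mathcal M_g(t_g\wedge\kappa_g)$. Since $|\mathcal M_g|\le1$ on $[0,\kappa_g]$, we have $|\zeta|\le1$. Each enrollment advances one group, chosen from the past. So, when indexed by enrollments, the martingales of different groups are orthogonal, and
$$\mathbb E[\zeta\Omega]=\mathbb E\zeta^2=\sum_gp_g^2\,\mathbb E\mathcal M_g(t_g\wedge\kappa_g)^2\ge\sum_gp_g^2\big(v_0-\mathbb P[t_g<\kappa_g]\big),$$
where $v_0=\mathbb E\mathcal M_g(\kappa_g)^2>0$.

On $\{t_g<\kappa_g\}$ we have $I_g\le I(x)<x^2$, so $\Gamma(I_g-x^2)\ge\Gamma_0:=\Gamma(I(x)-x^2)>0$. Taking $a=\zeta$ now gives
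$$\mathcal E\ge\tfrac34K\,\mathbb E\zeta^2\ge\tfrac34K\,(v_0q-\mathcal E/\Gamma_0).$$
Thus $\mathcal E$ is at least a universal positive multiple of $q$. ∎

## C Proof of Lemmas

### Proof of Lemma 2.2

The allocation depends on the scores only through their absolute values, so we may assume all drifts are nonnegative. Almost surely, the first $2G$ enrollments put one participant in every arm.

Let $t_h^-$ be the value of $t_h$ just before the last enrollment from group $h$. An arm is chosen only when $n_{w,h}=\omega_{w,h}t_h$, so the final counts satisfy $n_{w,h}\le\omega_{w,h}t_h^-+1$. Summing gives $N\le T\sum_hp_ht_h^-+2G$, that is, $\sum_hp_ht_h^-\ge1$.

Group $h$ had the lowest record when it was last chosen. Hence $M_h(t_h^-)\le M_g(t_g)$ at the final time $t_g$, and so $t_h^-\le\sigma_h(M_g(t_g))$. Consequently,
$$t>t_g\quad\Longrightarrow\quad p_gt+\sum_{h\ne g}p_h\sigma_h(M_g(t))>1 .$$
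Given the other scores, $t_g$ is a bounded, sign-invariant stopping time of $X_g$. Equations (5) and (6) give $\mu_g\,\mathbb P[\text{error in }g]\le r_g(\mu)$. Finally, $\alpha_g|\tau_g|=Sp_g\mu_g/\sqrt T$. ∎

### Proof of Lemma 2.3

Use A.3 with $p_g=1/G$, so that $\sum_gt_g=G$. We show that $\mathcal B\ge r(x,\dots,x)$.

**Step 1: reduction to random walks.** Cut each $X_g$ into pieces at the successive times when it has moved by $\varepsilon$. The likelihood ratio of a piece between drifts $\pm x$ depends only on its direction. Given the directions, the pieces can therefore be simulated without knowing the drift's sign. Their durations are i.i.d. and independent of the directions, with mean $\varepsilon^2(1+o(1))$ and variance $O(\varepsilon^4)$.

Fix $\eta>0$ and let $J=\lceil G(1+\eta)/\varepsilon^2\rceil$. A *walk policy* makes $J$ moves, each revealing the next direction of a chosen group. By the law of large numbers, covering $[0,t]$ takes $\varepsilon^{-2}(t+o_P(1))$ pieces, uniformly in $t\le G$. So a randomized walk policy can simulate any design, except on an event whose probability vanishes as $\varepsilon\to0$.

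**Step 2: the optimal walk policy.** Say that a group at position $\pm i\varepsilon$ has height $i$. Under the prior, a move from height $0$ goes up. A move from height $i\ge1$ goes up with conditional probability $\{1+\tanh(ix\varepsilon)\tanh(x\varepsilon)\}/2$, whichever group makes it.

The least posterior error probability at height $i$ is $\{1-\tanh(ix\varepsilon)\}/2$. Its mean is unchanged by a move from $i\ge1$, and it falls by a fixed amount after a move from $0$. An optimal policy therefore maximizes the expected number of moves from $0$.

We claim that always moving a lowest group is optimal. Attach to each height an independent i.i.d. stack of up and down instructions with the above probabilities. Let each move use the next instruction at its height. This gives the correct law for every policy, with extra fair coins supplying the signs on leaving zero.

Let $U_i(m)$ and $D_i(m)$ count the ups and downs among the first $m$ instructions at height $i$. If $m_i$ moves have been made from each height $i$, the number of groups at height at most $i$ is
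$$G-U_i(m_i)+D_{i+1}(m_{i+1}).\tag{10}$$

Take any policy, and let $(m_i)$ be its counts just before its last move from $0$. Then (10) is at least one for every $i$, and $\sum_im_i<J$. Run the lowest-first policy on the same stacks. Consider its first move that would make some count exceed the corresponding $m_i$. This occurs within $J$ moves.

Suppose this move is from height $i+1$. The current counts $m'$ satisfy $m_i'\le m_i$ and $m_{i+1}'=m_{i+1}$. By (10), some group has height at most $i$, which contradicts the lowest-first rule. So the move is from $0$, and lowest-first makes at least $m_0+1$ moves from $0$. This proves the claim.

**Step 3: the limit.** Run lowest-first on the Brownian paths, breaking ties by index. Let $t_g$ now denote its final times. By symmetry we may compute its errors with all drifts equal to $x$, and (5) applies.

Whenever group $g$ moves from height $i$, all other groups have height at least $i$. Hence $M_h(t_h)\ge M_g(t_g)-\varepsilon$ for every $h$. Moreover, $\sum_ht_h$ is a sum of $J$ independent durations, so it is at most $G(1+2\eta)$ with probability tending to one. On that event,
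$$t+\sum_{h\ne g}\sigma_h\big((M_g(t)-2\varepsilon)^+\big)>G(1+2\eta)\quad\Longrightarrow\quad t>t_g .$$
The exceptional event contributes $o(1)$ to (5), since $L_g(\infty)$ is integrable. Each $\sigma_h$ with $h\ne g$ is independent of $X_g$ and almost surely continuous at any given level.

Let $\varepsilon\downarrow0$. Monotone convergence and Steps 1 and 2 show that $\mathcal B$ is at least the value of (6) at $v=1+2\eta$. Letting $\eta\downarrow0$ completes the proof. ∎

### Proof of Lemma 2.4

We show that all partial derivatives at a maximizer are values of one strictly decreasing function.

**Step 1: existence and first-order conditions.** In (4), $\Lambda$ is at least its driftless version $\Lambda^\circ$, and $\mathbb E[1/\Lambda^\circ]<\infty$. Thus $r_g\le\mathbb E[f(\mu_g\Lambda^\circ)/\Lambda^\circ]\to0$ as $\mu_g\to\infty$, uniformly in the other coordinates. At $\mu_g=1$, dropping the other groups from the sum in (1) gives a uniform positive lower bound on $r_g$. Each $r_h$ with $h\ne g$ is nonincreasing in $\mu_g$. So resetting a sufficiently large coordinate to $1$ increases $r$, and by continuity a maximizer exists.

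Let $\mu$ be any maximizer, and let $\bar\mu=\max_g\mu_g>0$. Put
$$\theta=\mu/\bar\mu,\qquad n=G+1\ge3,\qquad u=G\bar\mu^2/n .$$
For $z\ge0$, let $\Sigma_z(\ell)$ be a sum of $n$ independent exit times from $[-\ell,\ell]$, with drifts $z,\theta_1,\dots,\theta_G$. Write $d_z$ for its density, and let $Q_z(\ell)=\mathbb P[\Sigma_z(\ell)>nu]$. As in A.1, $Q_z$ is the distribution function of a variable $\Lambda_z$. By scaling, with $u$ held fixed, $\theta$ maximizes
$$\Psi(\theta)=\sum_g\int k_{\theta_g}Q_{\theta_g}\,d\ell .$$

We may differentiate under these integrals. Indeed, $\int k_xQ_z=x/2-\int k_x(1-Q_z)$. By the density formula in A.1, $1-Q_z$ and its derivatives in the drifts have Gaussian decay in $\ell$, locally uniformly in the drifts.

For $x,z\in[0,1]$, define the following function of $\ell$:
$$W_z(x)=\sum_i\frac x{\lambda_i(x)}\int_0^{nu}e^{-\lambda_i(x)v}\,d_z(nu-v)\,dv\ \ge0.\tag{11}$$
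For a sum of independent exponentials with density $d$, the derivative of the tail probability at $t$ with respect to one rate $\lambda$ is
$$-\lambda^{-1}\int_0^te^{-\lambda v}d(t-v)\,dv,\tag{12}$$
as Laplace transforms show. So if one of the $n$ exit times has drift $x$, the derivative of $Q_z$ in that drift is $-W_z(x)$. It follows that $\partial_g\Psi(\theta)=\psi(\theta_g)$, where, with $\theta$ now frozen,
$$\psi(x)=\mathbb Ef'(x\Lambda_x)-\int k_xW_x(x)\,d\ell-\sum_{h=1}^G\int k_{\theta_h}W_{\theta_h}(x)\,d\ell .$$

Optimality gives $\psi(1)=0$ and $\psi(\theta_g)\le0$ for every $g$. It therefore suffices to prove $\psi'<0$ on $(0,1)$. Note also that $\psi(1)=0$ implies
$$\mathbb Ef'(\Lambda_1)\ge0.\tag{13}$$

**Step 2: the size of $\Lambda_z$.** We prove that, for all $z\in[0,1]$ and $v\ge0$,
$$u\le0.421,\qquad\mathbb P[\Lambda_z>1+v]\le\tfrac14\sqrt u\,e^{-5v},\qquad\mathbb E[\Lambda_z;\Lambda_z\le1]\ge0.76\sqrt u.\tag{14}$$

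Let $Z=\Lambda_z^{-2}$. By (3), $\mathbb P[Z>v]$ is the probability that a sum of exponentials with rates $a_iv+\theta_h^2/2$ exceeds $nu$. Here $0\le h\le G$ and $\theta_0=z$. An exponential with rate $\lambda+\lambda'$ is the minimum of independent exponentials with rates $\lambda$ and $\lambda'$. If a sum of minima exceeds $nu$, then both sums do. Hence
$$\mathbb P[Z>v+v']\le\mathbb P[Z>v]\ \mathbb P\Big[\sum_{h,i}E_{hi}/a_i>nuv'\Big].$$
Integrating over $v'$ gives
$$\mathbb E(Z-v)^+\le\mathbb P[Z>v]/u,\qquad\mathbb EZ\le1/u.\tag{15}$$

Next, let $\beta=-0.6^3f''(0.6)/2\approx0.052087$. We claim that
$$f'(y)\le\beta\,(y^{-2}-2.43)\,1\{y\le1.3\}\qquad\text{for all }y>0.\tag{16}$$
For $y>1.3$ this holds because $f'<0$. For smaller $y$, consider $\chi(y)=\beta(y^{-2}-2.43)-f'(y)$. Its derivative has the sign of $-y^3f''(y)-2\beta$. While $y\tanh y<1$,
$$y\frac d{dy}\log\big(-y^3f''(y)\big)=3-2y\tanh y-\frac{y\tanh y+y^2\operatorname{sech}^2y}{1-y\tanh y},$$
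which is decreasing in $y$ and positive at $0.6$. Beyond that range, $-y^3f''\le0$. So $\chi'$ has signs $-,+,-$, with the first change at $0.6$. Direct evaluation gives $f'(0.6)\approx0.018002$ and $f'(1.3)\approx-0.098193$. Thus $\chi(0.6)>10^{-4}$ and $\chi(1.3)>2\times10^{-3}$, which proves (16).

Take $z=1$. Then (13) and (16) give $\mathbb E[Z-2.43;\,Z\ge1.3^{-2}]\ge0$. The two parts of (15) now yield
$$1/u\ge2.43-1.3^{-2},\qquad1/u\ge2.43\,\mathbb P[\Lambda_1\le1.3].\tag{17}$$
The first inequality gives $u\le0.55$.

To use the second, we bound $\mathbb P[\Lambda_z>\ell]=\mathbb P[\Sigma_z(\ell)\le nu]$. This probability is largest when all drifts equal one. By A.1, the law of each exit time is then at most $1+e^{-2\ell}$ times the law of the first passage time to $+\ell$. A sum of $n$ such passage times is a passage time to $n\ell$. For unit drift and $a>t$, the probability of reaching $a$ by time $t$ is
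$$\Phi^c\Big(\frac{a-t}{\sqrt t}\Big)+e^{2a}\,\Phi^c\Big(\frac{a+t}{\sqrt t}\Big)\le\phi\Big(\frac{a-t}{\sqrt t}\Big)\frac{2a\sqrt t}{a^2-t^2}.$$
Therefore, for $\ell\ge1$,
$$\mathbb P[\Lambda_z>\ell]\le\sqrt{\frac u{2\pi n}}\ \frac{2\ell}{\ell^2-u^2}\ \Big\{(1+e^{-2\ell})\,e^{-(\ell-u)^2/(2u)}\Big\}^n.\tag{18}$$
The expression in braces is less than one for $u\le0.55$, so we may replace $n$ by $3$. The bound increases with $u$, even after division by $\sqrt u$. We now alternate between (18) and (17).

| Known bound on $u$ | Bound on $\mathbb P[\Lambda_1>1.3]$ | New bound on $u$ |
|---|---|---|
| $0.55$ | $0.086$ | $0.451$ |
| $0.451$ | $0.031$ | $0.425$ |
| $0.425$ | $0.022$ | $0.421$ |

This proves the first part of (14). For the second, put $\ell=1+v$ in (18) and use
$$\frac{\ell}{\ell^2-u^2}\le\frac1{(1-u^2)\ell}\le\frac{e^{-v+v^2/2}}{1-u^2}.$$
With $u\le0.421$, the resulting bound is at most $0.249\sqrt u\,e^{-5.1v}$.

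In particular, $\mathbb P[\Lambda_z\le1]\ge0.837$. Hölder's inequality and (15) give
$$\mathbb E[\Lambda_z;\Lambda_z\le1]\ge\mathbb P[\Lambda_z\le1]^{3/2}\,(\mathbb EZ)^{-1/2}\ge0.76\sqrt u .$$

**Step 3: bounds on $W$.** Fix $\ell$, $z\in[0,1]$ and $0<t\le nu$. For $\lambda>0$, let
$$m(\lambda)=\int_0^te^{-\lambda v}\,\frac{d_z(t-v)}{d_z(t)}\,dv .$$
If $\lambda$ is the rate of an exponential summand of $\Sigma_z$, memorylessness shows that $m(\lambda)$ is the mean of that summand given $\Sigma_z=t$. These conditional means add up to $t$. Since $m$ is decreasing and all $n$ drifts are at most one,
$$\sum_im(\lambda_i(1))\le t/n\le u.\tag{19}$$

The density $d_z$ is log-concave, since $\Sigma_z$ is a convergent sum of independent exponentials. So the integrand $w(v)$ defining $m$, extended by zero, is log-concave with $w(0)=1$. Hence $w(v+v')\le w(v)w(v')$. Integrating over $v$ and $v'$ gives $-m'\le m^2$, that is, $(1/m)'\le1$. For $x\in(0,1]$, using $m(\lambda_i(1))\le1$, we obtain
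$$\frac1{m(\lambda_i(x))}\ge\frac1{m(\lambda_i(1))}-\frac{1-x^2}2\ge\frac{(1+x^2)/2}{m(\lambda_i(1))}\ge\frac x{m(\lambda_i(1))}.\tag{20}$$

Write $\gamma=1/(2a_1)=4/\pi^2$ and $y=x\ell$. We draw three consequences.

First, (20) and $\lambda_i(x)\ge x^2\lambda_i(1)$ give $W_z(x)\le x^{-2}W_z(1)$. Differentiating the rates in $\ell$, and using (12) and the monotonicity of $m(\lambda)/\lambda$, gives $Q_z'(\ell)\ge2a_1n\ell^{-3}W_z(1)$. Thus
$$W_z(x)\le\frac{\gamma\ell^3}{nx^2}\,Q_z'(\ell).\tag{21}$$

Second, take $t=nu$, so that the $i$th term of (11) is $x\,d_z(nu)\,m(\lambda_i(x))/\lambda_i(x)$. Applying $x\partial_x\log$ to it gives at least $1-x^2/\lambda_i(x)-x^2m(\lambda_i(x))$. By (19) and (20), this is at least
$$1-u-\frac{2\gamma y^2}{1+\gamma y^2}.$$
This expression decreases in $y$ and has slope at least $-1$ for $y\ge1$. It is positive at $y=1$, because $0.421+8/(\pi^2+4)<1$. Hence
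$$x\,\partial_x\log W_z(x)\ge-(y-1)^+.\tag{22}$$

Third, the density formula in A.1, together with (19) and (20), gives
$$z\,\partial_z\log d_z(t)=z\ell\tanh(z\ell)-z^2\sum_im(\lambda_i(z))\ge z\ell\tanh(z\ell)-u$$
for all $t\le nu$. Inserting this in (11) and using (22), we get
$$x\frac d{dx}\log W_x(x)\ge y\tanh y-u-(y-1)^+.\tag{23}$$

**Step 4: $\psi$ is strictly decreasing.** The first two terms of $\psi$ equal $\frac d{dx}\int k_xQ_x$. Differentiating again, for $0<x<1$,
$$\psi'(x)=\mathbb E[\Lambda_xf''(x\Lambda_x)]-\int\Big\{2(\partial_xk_x)W_x(x)+k_x\frac d{dx}W_x(x)\Big\}d\ell-\sum_h\int k_{\theta_h}\,\partial_xW_{\theta_h}(x)\,d\ell .$$
We bound the three terms in turn, each with its sign.

*First term.* We have $f''\le f''(1)<-0.1$ on $[0,1]$. Since $\operatorname{sech}^2(1)<0.42$, we also have $f''(y)\le0.42\,(y-1)^+$ everywhere. So the first term is at most
$$-0.1\,\mathbb E[\Lambda_x;\Lambda_x\le1]+0.42\,\mathbb E[\Lambda_x(\Lambda_x-1)^+].$$

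*Second term.* We have $x\,\partial_x\log k_x=2-2y\tanh y$. By (23), the expression in braces is at least
$$\frac{k_xW_x(x)}x\big\{4-u-3y\tanh y-(y-1)^+\big\}\ge-4(y-1)^+\,\frac{k_xW_x(x)}x .$$
Now use (21), the inequality $(y-1)^+/x\le(\ell-1)^+$, and $k_x\le0.21x^2$ for $y\ge1$. The second term is at most
$$\frac{0.84\,\gamma}n\,\mathbb E[\Lambda_x^3(\Lambda_x-1)^+]\le0.12\,\mathbb E[\Lambda_x^3(\Lambda_x-1)^+].$$

*Third term.* Since $\max_vv^2\operatorname{sech}^2v<0.44$, we have $k_{\theta_h}\le0.22/\ell^2$. By (22), only $y>1$ can contribute positively, and there $x^{-2}\le\ell^2$. By (21) and (22), the third term is at most
$$\frac{0.22\,\gamma}n\sum_{h=1}^G\mathbb E[\Lambda_{\theta_h}^3(\Lambda_{\theta_h}-1)^+]\le0.09\sup_{z\in[0,1]}\mathbb E[\Lambda_z^3(\Lambda_z-1)^+].$$

Finally, let $V$ be exponential with rate $5$. The tail bound in (14) gives, for $a\in\{1,3\}$,
$$\mathbb E[\Lambda_z^a(\Lambda_z-1)^+]\le\tfrac14\sqrt u\ \mathbb E[V(1+V)^a].$$
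The last expectation is $0.28$ for $a=1$ and $0.6224$ for $a=3$. Combining these bounds with the last part of (14),
$$\psi'(x)\le\sqrt u\,\Big\{-0.076+\tfrac14\big(0.42\cdot0.28+0.21\cdot0.6224\big)\Big\}<-0.01\sqrt u<0 .$$
Thus $\psi>0$ on $[0,1)$. Since $\psi(\theta_g)\le0$, we conclude that $\theta_g=1$ for every $g$. ∎
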